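# Exactly Bayesian kernel density estimates: a construction and a sharp lower bound

Claude

*Autonomous unpublished manuscript*

## SUMMARY

West (1991) observed that kernel density estimates conflict with Bayes' theorem. This paper asks how much must be added to a normal kernel estimate to remove the conflict. The kernels are centred at $\rho x_1,\ldots,\rho x_n$ and have a non-random window width. They are supplemented by $r_n$ functions that do not depend on the data, and all weights may be arbitrary real functions of the data.

For each $0<\rho<1$, a prior is constructed whose predictive density has exactly this form for every $n$, with
$$r_n\sim \log n/\operatorname{arcosh}(1/\rho).$$
The estimate is consistent at every density having finite Kullback–Leibler divergence from a chosen heavy-tailed density. Among priors not confined to a finite-dimensional linear space, this number of additional terms is asymptotically the least possible, including the constant. Such priors also require $\rho<1$, a window width that does not change with $n$ and, for large $n$, signed weights.

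*Some key words:* Exchangeability; Kernel density estimation; Marginalisation consistency; Moment matching; Predictive distributions.

## 1. GENERAL COMMENTS

West (1991) asked whether kernel estimates obey the rules that govern predictive densities. Assuming a series expansion for the reciprocal of the kernel's characteristic function, he showed that marginalisation consistency selects the Laplace kernel, with window width proportional to $n^{-1/2}$. The normal kernel fails this test. He also noted that Bayes' theorem fails in general, so that kernel estimates must be modified before they can be derived from a model. The question here is how small the modification can be.

Three lines of work bear on this question.

- **Mixture models.** Dirichlet process mixtures are fully coherent (Lo, 1984; Escobar & West, 1995). With a normal kernel of known variance and a normal base measure, however, the predictive density has one normal component for each subset of the sample, $2^n$ in all.
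- **Urn schemes.** Rules that add one fixed kernel for each observation were studied by Berti et al. (2023). When the kernels are dominated by the base measure, Sariev & Savov (2024, Theorem 3.10) show that exchangeability forces a histogram on a fixed partition.
- **Asymptotic exchangeability.** Battiston & Cappello (2025) and Hilbert et al. (2026) keep the kernel estimate and obtain exchangeability only in the limit.

It is shown below that about $n+\log n/\operatorname{arcosh}(1/\rho)$ terms suffice for exact coherence, under a single prior of full support, when signed weights are allowed. Within the class of estimates defined in §2, the logarithmic excess cannot be reduced. The kernel at each observation has an explicit positive weight, inversely proportional to the leave-one-out predictive density of that observation.

Several ingredients are borrowed. Shrinking the kernel centres was proposed by West (1993), who shrank towards the sample mean to correct overdispersion. Finite kernel expansions are familiar from Gaussian process regression (Kimeldorf & Wahba, 1970) and penalised likelihood (de Montricher, Tapia & Thompson, 1975). If a density could be a Gaussian process, the identity of Stein (1981) would give such an expansion for its posterior mean, but positivity rules this out.

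The construction exploits the fact that prediction from $n$ observations involves only prior moments of order at most $n+1$. The coefficients of the density can be bounded and still have Gaussian moments to rapidly increasing orders. The lower bound shows that moments of at least Gaussian size are unavoidable, and uses the averaging device of Schoenberg (1938).

## 2. EXACT COHERENCE

Let $f$ be a random density on the real line with prior $\Pi$. Given $f$, let $x_1,x_2,\ldots$ be a random sample from it. Write $\mathbf x_n=(x_1,\ldots,x_n)$, and $\mathbf x_{-i}$ for this vector without $x_i$. The joint and predictive densities are
$$p_n(\mathbf x_n)=E\prod_{i=1}^n f(x_i),\qquad p(y\mid\mathbf x_n)=p_{n+1}(\mathbf x_n,y)/p_n(\mathbf x_n),$$
with $p_0=1$. These automatically satisfy Bayes' theorem and marginalisation consistency.

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. The form of interest is
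$$p(y\mid\mathbf x_n)=\sum_{i=1}^n w_i(\mathbf x_n)\,\phi_\sigma(y-\rho x_i)+\sum_{j=1}^{r} b_j(\mathbf x_n)\,h_j(y).\tag{1}$$
The weights $w_i$ and $b_j$ are real measurable functions. The numbers $\rho>0$, $\sigma>0$ and $r$, and the integrable functions $h_j$, may depend on $n$ but not on the data. The ordinary normal kernel estimate has $\rho=1$, $w_i=1/n$ and $r=0$. For $\rho<1$ put
$$\kappa=\operatorname{arcosh}(1/\rho).$$

Call a density $m$ *heavy-tailed* if it is continuous and positive and $e^{-\tau y^2}/m(y)$ is bounded for every $\tau>0$. The Laplace and Cauchy densities are examples. Call a prior *consistent at* $f_0$ if $\int|p(y\mid\mathbf x_n)-f_0(y)|\,dy\to0$ almost surely under sampling from $f_0$.

**Theorem 1.** *Let $0<\rho<1$ and $\sigma>0$, and let $m$ be heavy-tailed. There is a prior with the following properties.*

(i) *Equation (1) holds for all $n\ge1$, $\mathbf x_n$ and $y$, with $r=r_n\sim\kappa^{-1}\log n$. One of the $h_j$ is $m$, and the others are normal densities.*

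(ii) *For a constant $a>0$ not depending on $n$,*
$$w_i(\mathbf x_n)=a\,\frac{\exp\{-(1-\rho^2)x_i^2/(2\sigma^2)\}}{p(x_i\mid\mathbf x_{-i})}.$$

(iii) *The prior is consistent at every density $f_0$ with $\int f_0\log(f_0/m)<\infty$.*

The proof rests on two lemmas. The first is not specific to the normal kernel.

**Lemma 1.** *Let $m$ be a continuous positive density on a closed interval $I$, possibly the whole line. Let $e_1,e_2,\ldots$ be continuous functions with each $e_j/m$ bounded, and let $N_j\to\infty$ be positive integers. Suppose that*

(a) $t_J=\sup_y\sum_{j>J}N_j^{1/2}|e_j(y)|/m(y)\to0$ *as $J\to\infty$;*

(b) *every continuous function of compact support on $I$ is a uniform limit of linear combinations of the $e_j/m$.*

*Put*
$$C(x,y)=\sum_je_j(x)e_j(y),\qquad \bar C(x)=\int C(x,y)\,dy,\qquad k_n=\max\{j:N_j<n\},$$
*where $\max\emptyset=0$. Then there are $\delta>0$ and a prior such that, for all $n\geq1$ and $\mathbf x_n$,*
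$$p(\cdot\mid\mathbf x_n)-\delta^2\sum_{i=1}^n\frac{C(x_i,\cdot)}{p(x_i\mid\mathbf x_{-i})}\ \in\ \operatorname{span}(m,\bar C,e_1,\ldots,e_{k_n}).\tag{2}$$
*The prior is consistent at every $f_0$ with $\int f_0\log(f_0/m)<\infty$.*

**Proof.** *Bounded coefficients.* Consider the infinite Jacobi matrix with zero diagonal and off-diagonal entries $\min(k,N)^{1/2}$, $k\ge1$. Let $\mu_N$ be its spectral measure at the first coordinate vector. The matrix has norm at most $2N^{1/2}$, so $\mu_N$ is carried by $[-2N^{1/2},2N^{1/2}]$. The support is infinite because no off-diagonal entry vanishes.

The moments of order at most $2N+1$ involve only the first $N$ off-diagonal entries, which are those of the Hermite recurrence. These moments are therefore standard normal, and Stein's identity
$$\int sP(s)\,\mu_N(ds)=\int P'(s)\,\mu_N(ds)\tag{3}$$
holds for polynomials $P$ of degree at most $N$.

Put $\tilde e_j=e_j-m\int e_j$ and $\delta=1/(8t_0)$, and define
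$$f_\xi=m+\delta\sum_j\xi_j\tilde e_j .$$
If $|\xi_j|\le2N_j^{1/2}$ for all $j>J$, then
$$\delta\sum_{j>J}|\xi_j\tilde e_j|\le4\delta t_Jm.\tag{4}$$
Under the product measure $\mu=\bigotimes_j\mu_{N_j}$, therefore, $f_\xi$ is a density and $f_\xi\ge m/2$.

*Enlarging the support.* Consider the finitely supported rational sequences $\xi$ with $\inf f_\xi/m>0$. List them as $\xi^{(1)},\xi^{(2)},\ldots$, each occurring infinitely often, and write $g_l=f_{\xi^{(l)}}$. For fixed $l$, choose $J\geq1$ so that $\xi^{(l)}_j=0$ for $j>J$ and $4\delta t_Jm\le g_l/(l+1)$.

Let $\mu'$ be the law under $\mu$ of the first $J$ coordinates. Let $\mathcal P$ be the space of polynomials in these coordinates of total degree at most $1+\max_{j\le J}N_j$. Each factor of $\mu'$ has infinite support, so the inner product of $L^2(\mu')$ is definite on $\mathcal P$. Hence some $\Lambda\in\mathcal P$ satisfies
$$\int P\Lambda\,d\mu'=P(\xi^{(l)})\qquad(P\in\mathcal P).$$
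Choose $\eta>0$ with $\eta|\Lambda|\le1$ on the compact support of $\mu'$. Let $\nu'$ be $(1-\eta\Lambda)\mu'$ together with an atom of mass $\eta$ at $\xi^{(l)}$. This is a probability measure, and it agrees with $\mu'$ on $\mathcal P$. Set
$$\nu_l=\nu'\otimes\bigotimes_{j>J}\mu_{N_j}.$$

By (4), the following hold under $\nu_l$.

- The function $f_\xi$ is a positive density, lying in a totally bounded subset $\mathcal G_l$ of $L^1$.
- There is a constant $B_l\geq1$ with $m+\delta\sum_j|\xi_j\tilde e_j|\le B_lm$.
- With positive probability, $f_\xi\ge lg_l/(l+1)$.

Choose integers $n_1<n_2<\cdots$ such that $\mathcal G_1\cup\cdots\cup\mathcal G_l$ is covered by at most $\exp(n_l/l)$ balls of radius $1/l$. Put $\pi_l=2^{-l}e^{-n_l}B_l^{-l}$ for $l\ge2$, and $\pi_1=1-\sum_{l\geq2}\pi_l$. The prior $\Pi$ is the law of $f_\xi$ under $\sum_l\pi_l\nu_l$. Since $\sum_l\pi_lB_l^n<\infty$ for every $n$, all expectations and series below converge absolutely.

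*The predictive density.* Fix $\mathbf x_n$ and put $P(\xi)=\prod_if_\xi(x_i)$. If $N_j\ge n$, then
$$\int\xi_jP\,d\nu_l=\int(\partial P/\partial\xi_j)\,d\nu_l$$
for every $l$. For $j>J$ this is (3), applied with the other coordinates fixed. For $j\le J$, fix the coordinates beyond $J$. Both integrands then belong to $\mathcal P$, so $\nu'$ may be replaced by $\mu'$, and (3) applies again. Summing over $l$ gives
$$E(\xi_jP)=\delta\sum_{i=1}^n\tilde e_j(x_i)\,p_{n-1}(\mathbf x_{-i})\qquad(j>k_n).$$
Now
$$p_{n+1}(\mathbf x_n,y)=m(y)p_n(\mathbf x_n)+\delta\sum_j\tilde e_j(y)E(\xi_jP).$$
Up to a linear combination of $m,e_1,\ldots,e_{k_n}$, this equals
$$\delta^2\sum_i p_{n-1}(\mathbf x_{-i})\sum_j\tilde e_j(x_i)\tilde e_j(y).$$
The inner sum is
$$C(x_i,y)-m(x_i)\bar C(y)-\bar C(x_i)m(y)+m(x_i)m(y)\int\bar C .$$
Division by $p_n(\mathbf x_n)$ gives (2).

*Consistency.* By Theorem 2 of Ghosal, Ghosh & Ramamoorthi (1999), the posterior almost surely concentrates on every $L^1$ neighbourhood of $f_0$ if two conditions hold:

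1. every Kullback–Leibler neighbourhood of $f_0$ has positive prior probability;
2. there are sets $\mathcal F_n$ with $\Pi(\mathcal F_n^c)\le e^{-n}$ for large $n$, whose $L^1$ metric entropy at each fixed radius is $o(n)$.

The posterior mean then converges too. For the second condition, take $\mathcal F_n=\mathcal G_1\cup\cdots\cup\mathcal G_l$ when $n_l\le n<n_{l+1}$.

For the first, fix $0<\epsilon<1$. Let $g$ run through a sequence of continuous, compactly supported densities converging almost everywhere to $f_0$, and put $\bar g=\epsilon m+(1-\epsilon)g$. The function $f_0\log^+(f_0/\bar g)$ is dominated by the integrable function $f_0\log^+\{f_0/(\epsilon m)\}$. So $g$ can be chosen with
$$\int f_0\log(f_0/\bar g)\le\epsilon-\log(1-\epsilon).$$
By (b), some finitely supported rational $\xi$ satisfies
$$\Big|\delta\sum_j\xi_je_j-(1-\epsilon)g\Big|\le\epsilon^2m/2 .$$
Then $|f_\xi-\bar g|\le\epsilon^2m$, so $f_\xi\ge(1-\epsilon)\bar g$. This $\xi$ occurs in the list with arbitrarily large index. Hence $f\ge(1-\epsilon)^2\bar g$ with positive prior probability, and on that event
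$$\int f_0\log(f_0/f)\le\epsilon-3\log(1-\epsilon).$$
As $\epsilon$ is arbitrary, the first condition holds. $\diamond$

For the normal kernel take
$$C(x,y)=\exp\Big(-\frac{x^2-2\rho xy+y^2}{2\sigma^2}\Big)=\bar C(x)\,\phi_\sigma(y-\rho x),\tag{5}$$
where $\bar C(x)=(2\pi)^{1/2}\sigma\exp\{-(1-\rho^2)x^2/(2\sigma^2)\}$.

Let $\psi_0,\psi_1,\ldots$ be the orthonormal Hermite functions. Three classical facts about them are needed: the bound $|\psi_k|\le1$, the generating function
$$\sum_k z^k\psi_k(y)/\sqrt{k!}=\pi^{-1/4}\exp(-y^2/2+\sqrt2\,zy-z^2/2),$$
and Mehler's formula, valid for $0<t<1$,
$$\sum_kt^k\psi_k(x)\psi_k(y)=\{\pi(1-t^2)\}^{-1/2}\exp\Big\{-\frac{(1+t^2)(x^2+y^2)-4txy}{2(1-t^2)}\Big\}.\tag{6}$$
Rescaling the data changes $\sigma$ but not $\rho$ or $r$. When $\rho<1$ it may therefore be assumed that $\sigma^2=\tanh\kappa$, in which case
$$C(x,y)=\lambda\sum_kq^k\psi_k(x)\psi_k(y),\qquad q=e^{-\kappa},\quad\lambda=\{\pi(1-q^2)\}^{1/2}.\tag{7}$$
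The next lemma replaces the Hermite functions in (7) by combinations of normal densities, with an arbitrarily small loss in the exponential rate.

**Lemma 2.** *The kernel (7) can be written as $\sum_{j\ge1}e_j(x)e_j(y)$, where $e_1,\ldots,e_j$ span the same space as $\phi_1(\cdot-\sqrt{2q}/l)$, $l=1,\ldots,j$. For every $1<\theta<e^{\kappa/2}$ there are $K<\infty$ and $0<\tau<1/2$ such that $|e_j(y)|\le K\theta^{-j}e^{-\tau y^2}$ for all $j$ and $y$.*

**Proof.** For a real sequence $\alpha\in\ell^2$ put
$$T\alpha=\lambda^{1/2}\sum_k\alpha_kq^{k/2}\psi_k,\qquad G_\alpha(\zeta)=\sum_k\alpha_k\zeta^k/\sqrt{k!}.$$
The second map is that of Bargmann (1961). The function $G_\alpha$ is entire, and $|G_\alpha(\zeta)|\le\|\alpha\|e^{|\zeta|^2/2}$.

The vectors $s_l=(l^{-k}/\sqrt{k!})_{k\ge0}$, $l\ge1$, are linearly independent. They are also complete, because $\langle\alpha,s_l\rangle=G_\alpha(1/l)$. Orthonormalise them in order, and let $e_j$ be the image under $T$ of the $j$th resulting vector. Parseval's identity gives the expansion of $C$. The generating function shows that $Ts_l$ is a non-zero multiple of $\phi_1(\cdot-\sqrt{2q}/l)$.

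Let $\alpha$ be the $(j+1)$th orthonormal vector, so that $G_\alpha$ vanishes at $1,1/2,\ldots,1/j$. Given $\zeta$, apply the maximum modulus principle to $G_\alpha(z)/\prod_{l\le j}(z-1/l)$ on the disc of radius $R=\theta(|\zeta|+1)+1$. This gives
$$|G_\alpha(\zeta)|\le\Big(\frac{|\zeta|+1}{R-1}\Big)^je^{R^2/2}=\theta^{-j}e^{R^2/2}.$$
Choose $t$ with $q<t<\theta^{-2}$. Integration with respect to area in the complex plane yields
$$\sum_k\alpha_k^2t^k=\frac1\pi\int|G_\alpha(t^{1/2}\zeta)|^2e^{-|\zeta|^2}\,dA(\zeta)\le K_1\theta^{-2j},$$
where $K_1$ is finite because $\theta^2t<1$. By the Cauchy–Schwarz inequality and (6),
$$e_{j+1}(y)^2\le\lambda K_1\theta^{-2j}\sum_k(q/t)^k\psi_k(y)^2=K_2\,\theta^{-2j}\exp\Big(-\frac{t-q}{t+q}\,y^2\Big).\qquad\diamond$$

**Proof of Theorem 1.** Use the functions of Lemma 2, and put $\epsilon_j=\sup|e_j|/m$. Since $m$ is heavy-tailed, $\limsup j^{-1}\log\epsilon_j\le-\kappa/2$. Take
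$$N_j=\big\lceil\min(e^{\kappa j},\,j^{-4}\epsilon_j^{-2})\big\rceil .$$
Then $N_j^{1/2}\epsilon_j\le j^{-2}+\epsilon_j$, which gives condition (a) of Lemma 1. Also $\log N_j\sim\kappa j$, so $k_n\sim\kappa^{-1}\log n$.

For (b), note that each $e_j/m$ vanishes at infinity. Suppose that a finite signed measure $\omega$ annihilates them all. Then the entire function
$$z\mapsto\int e^{zy-y^2/2}m(y)^{-1}\omega(dy)$$
vanishes at the points $\sqrt{2q}/l$, and hence everywhere. Thus $\omega=0$, and (b) follows from the Hahn–Banach theorem.

Lemma 1 and (5) now give (i)–(iii), with $r_n=k_n+2$. $\diamond$

Two variants follow from the same lemmas.

First, every term can be made normal. Fix $\theta$ in Lemma 2, and take $m(y)\propto e^{-\tau y^2}$ and $N_j=\lceil\theta^{2j}j^{-4}\rceil$. Conditions (a) and (b) hold as before, the latter because $\tau<1/2$. Thus, for any $\epsilon>0$, there is a prior whose predictive density is a linear combination of at most $n+(\kappa^{-1}+\epsilon)\log n+O(1)$ normal densities. It is consistent at every $f_0$ with finite variance and $\int f_0\log^+f_0<\infty$.

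Secondly, Lemma 1 covers West's Laplace kernel $C(x,y)=e^{-|x-y|/\sigma}$ on $I=[0,1]$, with $m=1$ and no shrinkage. Orthonormalise the kernels centred at $0,1,\frac12,\frac14,\frac34,\ldots$ in the reproducing kernel Hilbert space of $C$. A function of dyadic level $l\geq1$ vanishes at all earlier nodes, and between nodes it is a combination of $e^{\pm y/\sigma}$. The functions of level $l$ therefore have non-overlapping supports. They are $O(2^{-l/2})$, because functions of unit norm are uniformly Hölder continuous with exponent $1/2$. Their span is dense in $C[0,1]$. Taking $N_j=\lceil2^ll^{-3}\rceil$ at level $l$ gives exact coherence with $O(n\log^3n)$ additional terms. This last count is not claimed to be optimal.

## 3. THE NUMBER OF ADDITIONAL TERMS

Some restriction on the prior is needed for a lower bound, since a prior on mixtures of $r$ fixed densities satisfies (1) with all $w_i=0$. It is enough to exclude priors concentrated on a finite-dimensional linear space. In this section (1) need only hold for almost all $y$ and almost all $\mathbf x_n$ with $p_n(\mathbf x_n)>0$.

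**Theorem 2.** *Let $\Pi$ be a prior on densities on the real line that is not concentrated on a finite-dimensional subspace of $L^1$. Suppose that (1) holds, with parameters $\rho_n,\sigma_n,r_n$, for each $n$ in a non-empty set $\mathcal S$ of positive integers. Then:*

(i) *$\rho_n=\rho$ and $\sigma_n=\sigma$ do not depend on $n\in\mathcal S$, and $\rho<1$;*

(ii) *there is a constant $K$, depending only on $\Pi$, such that*
$$\kappa r_n\ge\log n-\log\log n-K\qquad(n\in\mathcal S,\ n\ge3);$$

(iii) *for all sufficiently large $n\in\mathcal S$, if the $h_j$ are densities, then with positive probability some weight in (1) is negative.*

**Proof.** Fix $n\in\mathcal S$, drop the subscripts, and define $C$ and $\bar C$ by (5). Multiplying (1) by $p_n$ gives, almost everywhere,
$$p_{n+1}(\mathbf x_n,y)=\sum_{i=1}^nA_i(\mathbf x_n)C(x_i,y)+\sum_{j=1}^r p_n(\mathbf x_n)b_j(\mathbf x_n)h_j(y),\tag{8}$$
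where $A_i=p_nw_i/\bar C(x_i)$.

*Step 1: $A_i$ does not depend on $x_i$.* Take $i=1$, fix $x_2,\ldots,x_n$ outside a null set, and write $a(x)=A_1(x,x_2,\ldots,x_n)$. The right side of (8) is $a(x)C(x,y)$ plus $s=n-1+r$ products of a function of $x$ and a function of $y$. The left side is symmetric in $x$ and $y$. Hence, for $x$ in a set $D$ of full measure, the functions
$$y\mapsto\{a(x)-a(y)\}C(x,y)$$
lie in a fixed space of dimension at most $2s$.

Any $2s+1$ distinct points $z_k\in D$ therefore satisfy a non-trivial relation
$$\sum_k\alpha_k\{a(z_k)-a(y)\}C(z_k,y)=0$$
for almost all $y$. Let $z_*$ be the largest point with a non-zero coefficient. For $z<z_*$, the ratio $C(z,y)/C(z_*,y)$ tends to zero as $y\to\infty$. So $a(y)\to a(z_*)$ as $y\to\infty$ outside a null set.

This limit cannot depend on the points chosen. Thus any $2s+1$ points of $D$ include one at which $a$ equals the limit, and $a$ is constant on $D$ with at most $2s$ exceptions. The same argument applies to each $i$, so we may write $A_i=A_i(\mathbf x_{-i})$.

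*Step 2: an orthogonality relation.* For bounded $u$ put $Z(u)=\int uf$. Let $W$ be the space of bounded $v$ with $\int|v|\bar C<\infty$ that are orthogonal to
$$V=\operatorname{span}(\bar C,h_1,\ldots,h_r).$$
For $v\in W$, the function $Cv=\int C(\cdot,y)v(y)\,dy$ is integrable and has integral zero. Put $Q(u,v)=\int u\,Cv$. The claim is that, for $v\in W$ and bounded $u$,
$$Q(u,v)=0\quad\Longrightarrow\quad E\{Z(v)Z(u)^k\}=0\qquad(1\le k\le n).\tag{9}$$

Write $g=Cv$ and
$$H(\mathbf x_n)=\sum_iA_i(\mathbf x_{-i})g(x_i).\tag{10}$$
By (8), $H=\int p_{n+1}(\cdot,y)v(y)\,dy$ almost everywhere, so $H$ is integrable. The expectation in (9) is $\int H\prod_iu_i(x_i)\,d\mathbf x_n$, where $k$ of the $u_i$ equal $u$ and the rest equal $1$. In both cases $\int gu_i=0$.

The separate terms of (10) are not known to be integrable, so $H$ is first rearranged. If $g=0$ almost everywhere there is nothing to prove. Otherwise choose $z_1,\ldots,z_n$ with $g(z_i)\ne0$. By Fubini's theorem they can be chosen so that, for every non-empty $S\subseteq\{1,\ldots,n\}$, the section $H_S$ obtained by setting $x_i=z_i$ for $i\in S$ is integrable in the remaining variables. The operators
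$$F\mapsto F-\frac{g(x_i)}{g(z_i)}\,F|_{x_i=z_i}$$
commute, and the $i$th annihilates the $i$th term of (10). Their product annihilates $H$, so
$$H=\sum_{S\ne\emptyset}(-1)^{|S|+1}H_S\prod_{i\in S}\frac{g(x_i)}{g(z_i)}.$$
Each term here is integrable and has integral zero against $\prod_i u_i(x_i)$. This proves (9).

*Step 3: second moments.* By (9) with $k=1$, the functional $u\mapsto E\{Z(u)Z(v)\}$ is a scalar multiple of $Q(\cdot,v)$ for each $v\in W$. Both depend linearly on $v$. The map $v\mapsto Cv$ is injective, by uniqueness of Laplace transforms. The scalar is therefore the same for all $v$:
$$E\{Z(u)Z(v)\}=c\,Q(u,v)\qquad(v\in W,\ u\text{ bounded}).\tag{11}$$

Suppose that $c=0$, so that $Z(v)=0$ almost surely for each $v\in W$. Choose a basis $\omega_k$ of $V$, and bounded, compactly supported functions $u_k$ dual to it. For every bounded interval $J$, the function $1_J-\sum_ku_k\int_J\omega_k$ belongs to $W$. Taking intervals with rational endpoints shows that $f=\sum_kZ(u_k)\omega_k$ almost surely, contrary to hypothesis. Hence $c\ne0$.

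*Step 4: proof of (i).* Write
$$C(x,y)=\beta(x)\beta(y)e^{-\rho(x-y)^2/(2\sigma^2)},\qquad\beta(x)=e^{(\rho-1)x^2/(2\sigma^2)}.$$
Suppose that $\rho\ge1$, so that $\beta\ge1$. For any $L>0$, a count of dimensions gives a function
$$v=\beta^{-1}\sum_{k=0}^{r+1}\alpha_k1_{[kL,(k+1)L)}\in W,\qquad\max_k|\alpha_k|=1 .$$
Then $|Z(v)|\le1$, whereas
$$Q(v,v)=(2\pi\sigma^2/\rho)^{1/2}L\sum_k\alpha_k^2+O(1)$$
as $L\to\infty$. This contradicts (11), so $\rho<1$. It follows that $\bar C$ is integrable and that $W$ contains all bounded functions orthogonal to $V$. By (7), $Q$ is positive definite, so $c>0$.

Let primes refer to a second member of $\mathcal S$. By (11) and continuity in $x$, each function $cC(x,\cdot)-c'C'(x,\cdot)$ is orthogonal to $W\cap W'$. It therefore lies in the finite-dimensional space $V+V'$. Distinct normal densities are linearly independent, so the finite combinations of them that lie in $V+V'$ involve only finitely many normal densities altogether. For all but finitely many $x$, the two terms must then cancel. Hence $\rho=\rho'$, $\sigma=\sigma'$ and $c=c'$. This proves (i), and shows that $c$ does not depend on $n$.

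*Step 5: proof of (ii).* Rescale so that (7) holds. Let $W_0$ consist of the finite combinations of Hermite functions that belong to $W$. This space is infinite-dimensional, and $Q$ is an inner product on it. Let $2M$ be whichever of $n$ and $n+1$ is even.

For $Q$-orthonormal $u,v\in W_0$, (9) shows that $E\,Z(u\cos t+v\sin t)^{2M}$ has zero derivative in $t$. So there is a constant $\gamma$ with
$$E\,Z(u)^{2M}=\gamma\,Q(u,u)^M\qquad(u\in W_0).\tag{12}$$

Take $Q$-orthonormal $u_1,\ldots,u_d\in W_0$ and put $Y=(Z(u_1),\ldots,Z(u_d))$. By (11), $E|Y|^2=cd$. Let $G$ be an independent standard normal vector in $\mathbb R^d$. Compute $E(G\cdot Y)^{2M}$ in two ways, conditioning on $G$ and on $Y$. With Jensen's inequality this gives
$$\gamma\,d(d+2)\cdots(d+2M-2)=(2M-1)!!\,E|Y|^{2M}\ge(2M-1)!!\,(cd)^M.$$
Letting $d\to\infty$,
$$\gamma\ge(2M-1)!!\,c^M\ge(cM/e)^M.\tag{13}$$

Since $\dim V\le r+1$, the space $W_0$ contains a function $u=\sum_{k=0}^{r+1}\alpha_k\psi_k$ with $\sum_k\alpha_k^2=1$. It satisfies $Q(u,u)\ge\lambda q^{r+1}$ and $|u|\le(r+2)^{1/2}$. Because $f$ is a probability density, $|Z(u)|\le(r+2)^{1/2}$ as well. Substituting in (12), using (13) and taking $M$th roots gives
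$$(r+2)\,e^{\kappa(r+1)}\ge\frac{c\lambda M}{e}\ge\frac{c\lambda n}{2e}.$$
If $\kappa r>\log n$, then (ii) is immediate. Otherwise $\log(r+2)\le\log\log n+O(1)$, and (ii) follows on taking logarithms.

*Step 6: proof of (iii).* Suppose that the $h_j$ are densities and that all weights are almost surely non-negative. Then $\sum_iw_i\le1$. Also $Ew_i=\int A_i\int\bar C$, so each $A_i$ is integrable.

Multiply (10) by $u(x_i)$ and integrate. Since $\int g=0$, only the $i$th term survives, leaving
$$E\{Z(u)Z(v)\}=Q(u,v)\int A_i .$$
Comparison with (11) gives $\int A_i=c$. Therefore
$$1\ge E\sum_iw_i=nc\int\bar C,$$
which fails for large $n$. $\diamond$

The prior of Theorem 1 has full $L^1$ support, so Theorem 2 applies to it. As a corollary, for each $0<\rho<1$ and $\sigma>0$,
$$\min_\Pi\ \limsup_{n\to\infty}\frac{r_n}{\log n}=\frac1{\operatorname{arcosh}(1/\rho)},$$
where the minimum is over priors that satisfy (1) for all $n$ and are not concentrated on a finite-dimensional subspace. The constant diverges as $\rho\uparrow1$. For normal kernels centred at the observations themselves, no finite number of additional terms suffices for such a prior, even at one sample size.

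The logarithmic cost comes from exchangeability and is not forced by marginalisation consistency alone. To see this, put $g_0=\bar C/\int\bar C$ and
$$g_n(y)=g_{n-1}(y)+2^{-n-2}\,\frac{g_0(x_n)}{g_{n-1}(x_n)}\,\{\phi_\sigma(y-\rho x_n)-g_0(y)\}.$$
By induction, $g_n$ is a density with $g_n\ge g_0/2$. Since $\int g_0(x)\phi_\sigma(y-\rho x)\,dx=g_0(y)$, these order-dependent estimates satisfy West's marginalisation condition. They have the form (1) with $r=1$.

The results concern exact representation. No rate of convergence or fast algorithm for the weights is claimed, and the lower bound does not cover window widths or additional functions chosen from the data.
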